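# Sharp convergence factor of augmented alternating Anderson–Richardson with whole-cycle windows on nearly symmetric systems

Claude

*Autonomous unpublished manuscript*

**Summary**

The augmented alternating Anderson–Richardson method of Lupo Pasini converges on positive definite linear systems. We determine how its guaranteed speed depends on the period $p$ and on the window, in exact arithmetic. Suppose that the window holds $M$ whole cycles and that the matrix is symmetric, with spectrum in a compact set on which the best residual polynomial of degree $p$ has norm $\sigma\in(0,1)$. The residual after $k$ cycles is then $O(\rho^k)$, where $\rho$ is the number for which the Toeplitz matrix $(\rho^{|i-j|})_{i,j=0}^M$ has condition number $(1+\sigma)/(1-\sigma)$. A symmetric example with a prescribed initial history attains this factor exactly. From a single initial guess, the bound is attained up to a power of $k$ by matrices that depend on $k$ and tend to a symmetric matrix. In this worst-case sense, as the condition number of a positive definite problem grows, the method is as fast as restarted GMRES with restart length $p(M+1)\cos^2(\pi/(2M+2))$.

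**KEYWORDS**

Anderson acceleration, Richardson iteration, restarted GMRES, Toeplitz matrix, worst-case convergence

## 1 | INTRODUCTION

The alternating Anderson–Richardson method (AAR) of Pratapa, Suryanarayana, and Pask[1,2] performs $p$ Richardson sweeps between consecutive Anderson mixings.[3] Only the mixings require inner products, which makes the method attractive on parallel computers. Lupo Pasini[4] related AAR with unlimited history to GMRES,[5] extending earlier results for $p=1$.[6,7] For a limited history, he introduced *augmented AAR* and proved that it converges whenever the matrix is positive definite and the window has at least $p$ columns (theorem 4 in his work[4]). The proof compares each cycle with one step of the minimal residual iteration. The resulting guarantee therefore improves with neither the period nor the window, although in his experiments the method often outperforms restarted GMRES with a longer cycle.

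More is known about Anderson acceleration without alternation or augmentation. Toth and Kelley[8] showed that it preserves the contraction factor of a linear iteration. Garner, Lerman, and Zhang[9] improved that factor for symmetric iterations, and Lerman and Zhang[10] characterized the affine contractions for which a strict improvement occurs. Other alternating schemes have been analyzed by Feng, Laiu, and Strohmer,[11] He,[12] and He and Leveque.[13] For truncated Orthomin, Drăgănescu and Spinu[14] obtained sharp rates on shifted unitary matrices. We are not aware of a sharp factor for augmented AAR beyond a window of one cycle. In that case the method is GMRES($p$), whose worst case on symmetric matrices is classical.[15,16]

In this work, we find the sharp factor for every period and every number of stored whole cycles. The upper bound holds for symmetric matrices, definite or not, provided that the best residual polynomial of degree $p$ has norm below one on the spectral set. It is stable under small nonsymmetric perturbations. We give two matching constructions. The first is exactly symmetric and has a prescribed initial history. The second starts from a single initial guess and is arbitrarily close to symmetric. This perturbation cannot be removed in general, as explained in Remark 3.

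The constructions use several earlier ideas. Concentrating the spectrum on the extremal points of a minimax polynomial goes back to Forsythe[15] and Greenbaum.[16] Residuals that shrink and rotate, with the correlations of the Poisson kernel, appear in the examples of Lerman and Zhang.[10] Crowder and Wolfe[17] and Powell[18] observed that a nonstandard history slows down the conjugate gradient method. Defining a matrix through the residuals that it should produce is the technique of Greenbaum, Pták, and Strakoš.[19]

Section 2 describes the method and defines the factor. Section 3 proves the upper and lower bounds. Section 4 compares the outcome with restarted GMRES, and Section 5 lists the questions that remain. We assume real data and exact arithmetic, and all norms are Euclidean.

## 2 | AUGMENTED AAR

Consider a nonsingular system $A\mathbf x=\mathbf b$. We denote by $\mathbf y_0$ the initial guess and by $\mathbf y_k$ the outcome of the $k$th Anderson mixing, and we set $\mathbf r_k=\mathbf b-A\mathbf y_k$. The $k$th *cycle* consists of $\mathbf y_{k-1}$ and the $p$ iterates obtained from it by Richardson sweeps with nonzero relaxation parameters. The affine hull of the residuals of these $p+1$ points is

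$$\{c(A)\mathbf r_{k-1}:\ \deg c\le p,\ c(0)=1\}.$$

The augmentation stores the Anderson correction and the subsequent Richardson correction as separate columns (equation (20) in the work of Lupo Pasini[4]). Equivalently, the mixed iterates are kept in the history. With $m$ columns, the mixing minimizes the residual over the affine hull of the latest $m+1$ points. We adopt the convention that the oldest column is discarded first and that linearly dependent columns are retained.

The window holds $M$ *whole cycles* when

$$m=M(p+1)-1. \tag{1}$$

The experiments in that work use $2p$ columns plus the one added by the augmentation, which corresponds to $M=2$. We assume (1) unless stated otherwise.

### 2.1 | Residual recurrence

The residual $\mathbf r_k$ is the element of least norm in

$$\mathcal A_k=\Big\{\sum_{j=1}^{\min(k,M)}c_j(A)\mathbf r_{k-j}:\ \deg c_j\le p,\ \sum_jc_j(0)=1\Big\}. \tag{2}$$

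In a *standard start*, only $\mathbf y_0$ is given and (2) is used for $k\ge1$. In a *warm start*, enough initial points $\mathbf y_j$ are given to fill the window with their cycles, so that (2) is used for $k\ge M$.

A point $\mathbf r$ of an affine space has least norm if and only if $\mathbf r^T\mathbf z=\|\mathbf r\|^2$ for every $\mathbf z$ in that space. For $\mathbf r_k\in\mathcal A_k$, this condition reads

$$\mathbf r_k^Tq(A)\mathbf r_{k-j}=q(0)\|\mathbf r_k\|^2,\qquad \deg q\le p,\quad 1\le j\le\min(k,M). \tag{3}$$

We call a finite or infinite sequence *admissible* for $A$ if (3) holds for all its indices $k\ge1$. The norms in such a sequence do not increase. A standard start with at least $M(p+1)-1$ columns produces an admissible sequence. So does a warm start, once the prescribed terms are deleted.

### 2.2 | The convergence factor

Let $\Omega\subset\mathbb R\setminus\{0\}$ be a compact set with at least $p+1$ points. Let $\mathcal S_\Omega$ be the class of symmetric matrices, of any order, with spectrum in $\Omega$. Define

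$$\sigma=\min_{\deg q\le p,\ q(0)=1}\ \max_{\lambda\in\Omega}|q(\lambda)|>0,$$

and let $Q$ be a minimizer. We assume throughout that $\sigma<1$. This is automatic if $\Omega\subset(0,\infty)$ or $p\ge2$.

The error of best uniform approximation from a real space of dimension $p$ equals the error on some subset of at most $p+1$ points (see chapter 2 in the work of Rivlin[20]). Since $\sigma>0$, our problem has such a subset $\{\lambda_0,\dots,\lambda_p\}\subset\Omega$ with exactly $p+1$ points. Let $L_0,\dots,L_p$ be its Lagrange polynomials, and put $a_\nu=L_\nu(0)\ne0$. From $q(0)=\sum_\nu a_\nu q(\lambda_\nu)$, we obtain

$$\sum_\nu a_\nu=1,\qquad \sum_\nu|a_\nu|=\frac1\sigma. \tag{4}$$

For $0\le t<1$, consider the Kac–Murdock–Szegő matrix[21] $K_M(t)=(t^{|i-j|})_{i,j=0}^M$. It is positive definite, and its tridiagonal inverse satisfies

$$(1-t^2)\,\mathbf v^TK_M(t)^{-1}\mathbf v=(1+t^2)\|\mathbf v\|^2-t\big(Y(\mathbf v)+tE(\mathbf v)\big), \tag{5}$$

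where $Y(\mathbf v)=2\sum_{i=1}^Mv_{i-1}v_i$ and $E(\mathbf v)=v_0^2+v_M^2$.

**Lemma 1.** *There is a unique $\rho_M=\rho_M(\sigma)\in(0,1)$ such that*

$$\operatorname{cond}K_M(\rho_M)=\frac{1+\sigma}{1-\sigma}. \tag{6}$$

*It is continuous and increasing in $\sigma$, and nonincreasing in $M$.*

*Proof.* Let $0<t,t'<1$, and let $\mu_-<1<\mu_+$ be the extreme eigenvalues of $K_M(t)$. The matrices $K_M(t)-\mu_-I$ and $\mu_+I-K_M(t)$ are positive semidefinite with positive diagonals. Their entrywise products with the positive definite matrix $K_M(t')$ are therefore positive definite. These products are $K_M(tt')-\mu_-I$ and $\mu_+I-K_M(tt')$. Hence, $\operatorname{cond}K_M(t)$ increases strictly and continuously from $1$ to $\infty$. Monotonicity in $M$ follows from eigenvalue interlacing. □

Direct computation of the eigenvalues gives

$$\rho_1=\sigma,\qquad \rho_2^2=\frac{2\sigma^2}{2-\sigma^2+\sqrt{4-3\sigma^2}}.$$

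From now on, we write $\rho=\rho_M$, $K=K_M(\rho)$, and $\chi=(1+\sigma)/(1-\sigma)$. The extreme eigenvalues of $K$ are $\mu_-$ and $\mu_+=\chi\mu_-$.

## 3 | CONVERGENCE ANALYSIS

### 3.1 | Upper bound

Each window imposes a matrix inequality on $M$ consecutive residual ratios. Summing these inequalities over all windows shows that no pattern of ratios is asymptotically slower than the constant ratio $\rho$.

**Theorem 1.** *There is a constant $C=C(\sigma,M)$ such that every admissible sequence for a matrix $A\in\mathcal S_\Omega$ satisfies*

$$\|\mathbf r_N\|\le C\rho_M^N\|\mathbf r_0\|,\qquad N\ge0.$$

*Moreover, for every $\tau>\rho_M$, there are $\varepsilon>0$ and $C'$, depending only on $\Omega,p,M,\tau$, with the following property. If $\|A-S\|\le\varepsilon$ for some $S\in\mathcal S_\Omega$, then every admissible sequence for $A$ satisfies $\|\mathbf r_N\|\le C'\tau^N\|\mathbf r_0\|$.*

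*Proof.* We may assume that $N\ge M$ and $\mathbf r_N\neq\mathbf 0$. Set

$$\mathbf u_k=\frac{\mathbf r_k}{\|\mathbf r_k\|},\qquad t_k=e^{-s_k}=\frac{\|\mathbf r_k\|}{\|\mathbf r_{k-1}\|}.$$

We first take $A\in\mathcal S_\Omega$. Equation (3) with $q=Q$ and $j=1$ gives $t_k\le\sigma$.

*One window.* Let $U_k=[\mathbf u_k,\dots,\mathbf u_{k+M}]$ and $G_k=U_k^TU_k$. By (3), the $(i,j)$ entry of $G_k$ is $t_{k+i+1}\cdots t_{k+j}$ for $i<j$. Thus, $\mathbf u_k$ and the vectors

$$\frac{\mathbf u_{k+i}-t_{k+i}\mathbf u_{k+i-1}}{(1-t_{k+i}^2)^{1/2}},\qquad 1\le i\le M,$$

are orthonormal. It follows that

$$\mathbf v^TG_k^{-1}\mathbf v=\|\mathbf v\|^2+\sum_{i=1}^M\frac{t_{k+i}^2(v_{i-1}^2+v_i^2)-2t_{k+i}v_{i-1}v_i}{1-t_{k+i}^2}. \tag{7}$$

The polynomial $1-Q$ vanishes at zero. By (3) and symmetry, $U_k^T(I-Q(A))U_k$ is therefore the diagonal matrix

$$D_k=\operatorname{diag}(d_k,\dots,d_{k+M}),\qquad d_i=\mathbf u_i^T(I-Q(A))\mathbf u_i.$$

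Since $\|Q(A)\|\le\sigma$, we have

$$(1-\sigma)G_k\preceq D_k\preceq(1+\sigma)G_k. \tag{8}$$

Let $\mathbf v$ and $\mathbf w$ be unit eigenvectors of $K$ for $\mu_+$ and $\mu_-$, respectively. Inverting (8) yields

$$\mathbf w^TG_k^{-1}\mathbf w-\chi\,\mathbf v^TG_k^{-1}\mathbf v\le(1+\sigma)\sum_{i=0}^M\frac{w_i^2-v_i^2}{d_{k+i}}. \tag{9}$$

*All windows.* Sum (9) over $0\le k\le N-M$. On the right, each interior term $1/d_j$ is multiplied by $\|\mathbf w\|^2-\|\mathbf v\|^2=0$. On the left, each interior ratio $t_j$ occurs once in every position of (7). There are at most $2M$ boundary indices, and their contributions are bounded because $t_j\le\sigma$ and $d_j\ge1-\sigma$. Therefore,

$$\sum_{j=1}^N\Phi(s_j)\le C_1(\sigma,M), \tag{10}$$

where, with $t=e^{-s}$,

$$\Phi(s)=\mathbf w^TK_M(t)^{-1}\mathbf w-\chi\,\mathbf v^TK_M(t)^{-1}\mathbf v=1-\chi+\frac{\alpha t-\beta t^2}{1-t^2}$$

and

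$$\alpha=\chi Y(\mathbf v)-Y(\mathbf w),\qquad \beta=2(\chi-1)-\chi E(\mathbf v)+E(\mathbf w).$$

At $s_*=-\log\rho$, we have $\Phi(s_*)=1/\mu_--\chi/\mu_+=0$.

*Convexity of $\Phi$.* By (5), $\mathbf v$ maximizes $Y+\rho E$ on the unit sphere, and $\tilde{\mathbf w}=((-1)^iw_i)_i$ maximizes $Y-\rho E$. Comparing each maximizer with the vector of its absolute values shows that $Y(\mathbf v)\ge0$ and $Y(\tilde{\mathbf w})\ge0$. Since $Y(\mathbf w)=-Y(\tilde{\mathbf w})$, we get $\alpha\ge0$. Comparing the two maximizers with each other gives

$$Y(\mathbf v)+\rho E(\mathbf v)\ge Y(\tilde{\mathbf w})+\rho E(\mathbf w),\qquad Y(\tilde{\mathbf w})-\rho E(\mathbf w)\ge Y(\mathbf v)-\rho E(\mathbf v).$$

Adding these inequalities shows that $E(\mathbf v)\ge E(\mathbf w)$, so $\beta\le2(\chi-1)$.

If $\beta\le0$, then $\Phi+\chi-1$ is a nonzero power series in $e^{-s}$ with nonnegative coefficients and no constant term. Hence, $\Phi$ is convex and $\Phi'<0$.

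If $\beta>0$, the equation $\Phi(s_*)=0$ gives

$$\alpha\rho=\beta\rho^2+(1-\rho^2)(\chi-1)\ge\beta\,\frac{1+\rho^2}{2}\ge\beta\rho.$$

Thus, $\alpha\ge\beta$, and the same conclusion follows from

$$\Phi(s)=1-\chi+\frac{\alpha+\beta}{2(e^s+1)}+\frac{\alpha-\beta}{2(e^s-1)},\qquad s>0.$$

In both cases, $\Phi(s)\ge|\Phi'(s_*)|(s_*-s)$. Substitution in (10) gives

$$\sum_{j=1}^Ns_j\ge Ns_*-\frac{C_1}{|\Phi'(s_*)|},$$

which is the first assertion.

*Perturbations.* Let $\|A-S\|\le\varepsilon\le1$ and $\eta=\|Q(A)-Q(S)\|$. Then $\eta=O(\varepsilon)$ uniformly over $S\in\mathcal S_\Omega$, and $t_k\le\sigma+\eta$. For small $\varepsilon$, formula (7) still holds and bounds $\|G_k^{-1}\|$ uniformly.

Now define $d_i=\mathbf u_i^T(I-Q(S))\mathbf u_i$. By (3), the off-diagonal entries of the symmetric matrix $U_k^T(I-Q(S))U_k$ have modulus at most $\eta$. Consequently, (8) and the bound on $t_k$ hold with some $\sigma'=\sigma+O(\varepsilon)$ in place of $\sigma$. The preceding argument then gives the factor $\rho_M(\sigma')$, which is below $\tau$ for small $\varepsilon$ by Lemma 1. □

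### 3.2 | Lower bound for a warm start

Let $n_0=M(p+1)$, and define the symmetric matrix

$$S_0=\lambda_0I_M\oplus\dots\oplus\lambda_pI_M\in\mathbb R^{n_0\times n_0}.$$

**Theorem 2.** *For $A=S_0$, augmented AAR with $M$ whole cycles has a warm start whose residuals form an admissible sequence with $\|\mathbf r_k\|=\rho_M^k$ for every $k\ge0$.*

*Proof.* Define

$$H_\nu=\begin{cases}a_\nu(K-\mu_-I),&a_\nu>0,\\ a_\nu(K-\mu_+I),&a_\nu<0.\end{cases}$$

Each $H_\nu$ is a singular positive semidefinite Toeplitz matrix. Its leading $M\times M$ block is positive definite, because an eigenvector of the unreduced tridiagonal matrix $K^{-1}$ cannot have a zero last entry. By (4) and (6),

$$\sum_\nu H_\nu=K-\frac{(1+\sigma)\mu_--(1-\sigma)\mu_+}{2\sigma}\,I=K. \tag{11}$$

Write $H_\nu$ as the Gram matrix of vectors $\mathbf z_{\nu,0},\dots,\mathbf z_{\nu,M}\in\mathbb R^M$. The first $M$ of them form a basis. Since $H_\nu$ is Toeplitz, the linear map $O_\nu$ with $O_\nu\mathbf z_{\nu,i}=\mathbf z_{\nu,i+1}$ for $i<M$ is orthogonal. Set

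$$\mathbf r_k=\rho^k\bigoplus_{\nu=0}^pO_\nu^k\mathbf z_{\nu,0}.$$

Equation (11) gives $\|\mathbf r_k\|=\rho^k$. For $1\le j\le\min(k,M)$ and $\deg q\le p$,

$$\mathbf r_k^Tq(S_0)\mathbf r_{k-j}=\rho^{2k-j}\sum_\nu q(\lambda_\nu)a_\nu\rho^j=q(0)\rho^{2k},$$

so the sequence is admissible.

For $k\ge M$, the $\nu$th block of $\mathbf r_k$ is a linear combination of the $\nu$th blocks of $\mathbf r_{k-1},\dots,\mathbf r_{k-M}$. Interpolating the coefficients at the $p+1$ nodes gives

$$\mathbf r_k=\sum_{j=1}^Mc_j(S_0)\mathbf r_{k-j},\qquad \deg c_j\le p.$$

Taking the inner product with $\mathbf r_k$ and using (3) shows that $\sum_jc_j(0)=1$. Thus, $\mathbf r_k\in\mathcal A_k$, and (3) identifies it as the minimizer. The warm start is $\mathbf y_j=S_0^{-1}(\mathbf b-\mathbf r_j)$ for $0\le j<M$. □

*Remark 1.* For $M=1$, this is a standard start, and Theorem 2 reduces to the classical worst case of GMRES($p$). For $M\ge2$, the residuals span $M$ directions in each eigenspace of $S_0$. A standard start with $S_0$ generates only one, so it cannot reach this sequence.

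### 3.3 | Lower bound for a standard start

An arbitrarily small nonsymmetric perturbation removes the obstruction in Remark 1.

**Theorem 3.** *There are an exponent $\gamma=\gamma(p,M)$ and a matrix $S\in\mathcal S_\Omega$ of order at most $3Mp$ with the following property. For every sufficiently large $N$, there are a nonsingular $A$ with $\|A-S\|\le1/N$ and a vector $\mathbf b\ne\mathbf 0$ such that augmented AAR with $M$ whole cycles and the standard start $\mathbf y_0=\mathbf 0$ satisfies*

$$\|\mathbf r_N\|\ge N^{-\gamma}\rho_M^N\|\mathbf r_0\|.$$

*If $\Omega\subset(0,\infty)$, then $A$ has a positive definite symmetric part.*

By Remark 1, we may assume that $M\ge2$. We first show that a standard start can approximate any window near the one in Theorem 2. We then choose that window so that the iteration remains near the extremal sequence for $N$ cycles.

Set $k_0=3M$ and $n=k_0p$, so that $n-Mp\ge n_0$. Define

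$$S=S_0\oplus\lambda_0I_{n-n_0}=\operatorname{diag}(\theta_0,\dots,\theta_{n-1}).$$

The coordinate vectors are $\mathbf e_0,\dots,\mathbf e_{n-1}$, and we identify $\mathbb R^{n_0}$ with the span of the first $n_0$ of them. The spectral projectors of $S$ are $P_\nu=L_\nu(S)$.

The *profile* of vectors $\mathbf z_0,\dots,\mathbf z_{M-1}$ is the array

$$\xi=(\xi_{j\nu})\in\mathbb R^{n_0},\qquad \xi_{j\nu}=\|P_\nu\mathbf z_j\|^2.$$

For any array $\xi$, put $g_j=\sum_\nu\xi_{j\nu}$. Let $\Gamma_\nu(\xi)$ be the $M\times M$ matrix with diagonal entries $\xi_{j\nu}$ and off-diagonal entries $a_\nu g_{\max(i,j)}$.

Let $\xi^*$ be the profile of the first $M$ residuals in Theorem 2. The matrices $\Gamma_\nu(\xi^*)$ are the Gram matrices of their blocks, so they are positive definite. Fix a closed ball $\mathcal B$ centered at $\xi^*$ on which every $\Gamma_\nu(\xi)$ remains positive definite.

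For $\xi\in\mathcal B$, Cholesky factorization gives vectors $\mathbf z_0(\xi),\dots,\mathbf z_{M-1}(\xi)\in\mathbb R^{n_0}$, smooth in $\xi$, whose $\nu$th blocks have Gram matrix $\Gamma_\nu(\xi)$. They have profile $\xi$ and are admissible for $S$. The vectors $P_\nu\mathbf z_j(\xi)$ form a basis of $\mathbb R^{n_0}$.

**Lemma 2.** *For $\xi\in\mathcal B$ and small $\delta>0$, there are $A=S+O(\delta)$ and $\mathbf b$ with $1\le\|\mathbf b\|\le2$ such that the standard start $\mathbf y_0=\mathbf 0$ gives*

$$\mathbf r_{k_0+j}=\delta^n\big(\mathbf z_j(\xi)+O(\delta)\big),\qquad 0\le j<M.$$

*The estimates are uniform in $\xi$. The matrix $A$ and these residuals depend continuously on $\xi$.*

*Proof.* The idea is to let each of the $M-1$ junctions between stored cycles carry one direction until it is needed.

*Directions.* Let $B=I-Q(S)$, which is positive definite. Admissibility gives $\mathbf z_i^TB\mathbf z_j=0$ for $i\ne j$, and $\mathbf z_i^T\mathbf z_j=g_{\max(i,j)}$. Therefore, the vectors

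$$\mathbf h_j=\mathbf z_j-\mathbf z_{j-1}+\sum_{i<j}\frac{g_{j-1}-g_j}{\mathbf z_i^TB\mathbf z_i}\,B\mathbf z_i,\qquad 1\le j<M, \tag{12}$$

satisfy

$$\mathbf h_j\perp\mathbf z_0,\dots,\mathbf z_j. \tag{13}$$

For an integer $k\le k_0$, let $j(k)\in\{1,\dots,M-1\}$ be congruent to $k-k_0$ modulo $M-1$. Let $\mathbf d_k$ be the orthogonal projection of $\mathbf h_{j(k)}$ onto $\operatorname{span}\{\mathbf e_i:i<(k-1)p\}$. Coordinate vectors with negative indices are omitted throughout. Then $\mathbf d_k=\mathbf 0$ for $k\le1$, and $\mathbf d_k=\mathbf h_{j(k)}$ for $k>k_0-M$. Moreover,

$$\mathbf d_k-\mathbf d_{k-M+1}\in\operatorname{span}\{\mathbf e_i:(k-M)p\le i<(k-1)p\}. \tag{14}$$

*The system.* Define

$$\mathbf u_i=\sum_{l=i}^{n-1}\delta^l\mathbf e_l,\qquad \mathbf u_n=\mathbf 0,\qquad \mathbf b=\mathbf u_0.$$

Put $\mathbf f_{kp-1}=\mathbf d_k$ for $1\le k<k_0$, put $\mathbf f_{n-1}=\mathbf d_{k_0}+\mathbf z_0$, and let every other $\mathbf f_i$ be zero. Define $A$ on the basis $\mathbf u_0,\dots,\mathbf u_{n-1}$ by

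$$A\mathbf u_i=\theta_i\delta^i(\mathbf e_i-\delta\mathbf f_i).$$

Since $\mathbf e_i=\delta^{-i}(\mathbf u_i-\mathbf u_{i+1})$, the entries of $A$ are polynomials in $\delta$ with coefficients smooth in $\xi$, and $A=S+O(\delta)$. Furthermore,

$$(I-A/\theta_i)\mathbf u_i=\mathbf u_{i+1}+\delta^{i+1}\mathbf f_i.$$

Hence, if $\mathbf r_{k-1}=\mathbf u_{(k-1)p}$, the residuals of the $k$th cycle have the same affine hull as

$$\mathbf u_{(k-1)p},\ \dots,\ \mathbf u_{kp-1},\ \ \mathbf u_{kp}+\delta^{kp}\mathbf f_{kp-1}. \tag{15}$$

*The first $k_0$ mixings.* Let $1\le k\le k_0$, and suppose that $\mathbf r_i=\mathbf u_{ip}$ for $i<k$. By (15), $\mathcal A_k$ is the sum of the line through the last two points of (15) and the subspace

$$W_k=\operatorname{span}\{\mathbf e_i:(k-M)p\le i<kp-1\}+\operatorname{span}\{\mathbf d_{k-M+1},\dots,\mathbf d_{k-1}\}.$$

Equation (14) shows that $\mathbf d_k\in W_k$. For $k<k_0$, it follows that

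$$\mathcal A_k=\mathbf u_{kp}+W_k+\operatorname{span}\{\mathbf e_{kp-1}\}.$$

The directions of this space involve only coordinates with indices below $kp$. Therefore, $\mathbf r_k=\mathbf u_{kp}$, and the induction continues.

For $k=k_0$, the line may be taken through $\delta^{n-1}\mathbf e_{n-1}$ and $\delta^n\mathbf z_0$. Both points are orthogonal to $W_{k_0}$, by (13) and $n-Mp\ge n_0$. Thus, $\mathbf r_{k_0}$ is the point of least norm on this line:

$$\mathbf r_{k_0}=\delta^n\,\frac{\mathbf z_0+\delta g_0\mathbf e_{n-1}}{1+\delta^2g_0}.$$

*The next $M-1$ mixings.* Write $\hat{\mathbf r}_i=\delta^{-n}\mathbf r_{k_0+i}$, and let $1\le j<M$. The space $\mathcal A_{k_0+j}$ contains the distinct points $\delta^{n-1}\mathbf e_{n-1}$ and $\mathbf r_{k_0}$, so it contains $\delta^n\mathbf z_0$. It also contains $\delta^n(\mathbf z_0+\mathbf h_{M-1})$, so $\mathbf h_{M-1}$ is one of its directions. The older junctions still in the window supply $\mathbf h_j,\dots,\mathbf h_{M-2}$. Consequently,

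$$\begin{aligned}\delta^{-n}\mathcal A_{k_0+j}={}&\Big\{\sum_{i<j}\sum_\nu c_{i\nu}L_\nu(A)\hat{\mathbf r}_i:\ \sum_{i,\nu}a_\nu c_{i\nu}=1\Big\}+\operatorname{span}\{\mathbf h_j,\dots,\mathbf h_{M-1}\}\\&+\operatorname{span}\{\mathbf e_i:n-(M-j)p\le i<n-1\}+\operatorname{span}\{\mathbf e_{n-1}-\delta\mathbf z_0\}.\end{aligned}$$

Assume inductively that, for $i<j$, the vector $\hat{\mathbf r}_i$ extends smoothly in $(\xi,\delta)$ to $\delta=0$ with value $\mathbf z_i$. At $\delta=0$, the generating vectors on the right are linearly independent. Indeed, the $P_\nu\mathbf z_i$ form a basis of $\mathbb R^{n_0}$, and $\mathbf h_l-\mathbf z_l$ involves only those with $i<l$. The point of least norm is therefore smooth near $\delta=0$.

At $\delta=0$, the affine space contains $\mathbf z_j$ by (12). Admissibility and (13) show that the inner product of $\mathbf z_j$ with every point of the space is $\|\mathbf z_j\|^2$. Hence, the minimizer is $\mathbf z_j$. This completes the induction, and uniformity follows from the compactness of $\mathcal B$. □

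Next, we describe one mixing in terms of profiles. Let $\mathbf z_M(\xi)$ be the residual that (2) produces from $\mathbf z_0(\xi),\dots,\mathbf z_{M-1}(\xi)$ when $A=S$. Let $F(\xi)$ be the profile of $\rho^{-1}\mathbf z_1(\xi),\dots,\rho^{-1}\mathbf z_M(\xi)$.

**Lemma 3.** *The map $F$ is smooth on $\mathcal B$, and $F(\xi^*)=\xi^*$. Let $\varepsilon=\|A-S\|$ be small, and let $\mathbf r_0,\dots,\mathbf r_{M-1}$ be admissible for $A$ with profile $\xi\in\mathcal B$. Then the next residual $\mathbf r_M$ depends continuously on these data, and $\rho^{-1}\mathbf r_1,\dots,\rho^{-1}\mathbf r_M$ has profile $F(\xi)+O(\varepsilon)$, uniformly in the data.*

*Proof.* The next residual is $\sum_{j,\nu}c_{j\nu}L_\nu(A)\mathbf r_j$, where the coefficients minimize the norm subject to $\sum a_\nu c_{j\nu}=1$. We have $L_\nu(A)=P_\nu+O(\varepsilon)$. For $i<j$, Equation (3) gives

$$\mathbf r_j^TP_\nu\mathbf r_i=a_\nu\|\mathbf r_j\|^2+O(\varepsilon).$$

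Hence, the Gram matrix of the vectors $L_\nu(A)\mathbf r_j$ is $\bigoplus_\nu\Gamma_\nu(\xi)+O(\varepsilon)$, which is uniformly positive definite. The optimal coefficients are thus continuous in the data. They lie within $O(\varepsilon)$ of the optimal coefficients $\mathbf c_\nu(\xi)$ for the Gram matrix $\bigoplus_\nu\Gamma_\nu(\xi)$, and the latter are smooth in $\xi$. Therefore,

$$\|P_\nu\mathbf r_M\|^2=\mathbf c_\nu(\xi)^T\Gamma_\nu(\xi)\mathbf c_\nu(\xi)+O(\varepsilon).$$

This proves the estimate and the smoothness of $F$. Applying the estimate with $\varepsilon=0$ to the sequence of Theorem 2 gives $F(\xi^*)=\xi^*$. □

*Proof of Theorem 3.* Set $R=N^{-n_0-1}$ and $\delta=R^2$. All constants below are independent of $N$.

Let $J=F'(\xi^*)$. Split $\mathbb R^{n_0}=X_u\oplus X_c$ into the invariant subspaces of $J$ for the eigenvalues of modulus greater than one and at most one. Denote the associated projectors by $\Pi_u$ and $\Pi_c$. Negative powers of $J$ on $X_u$ decay geometrically, and $\|J^k\Pi_c\|=O((k+1)^{n_0-1})$.

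For $\zeta\in X_u$ with $\|\zeta\|\le R$, apply Lemma 2 with $\xi=\xi^*+\zeta$. Let $\xi^*+\eta_k(\zeta)$ be the profile of

$$\delta^{-n}\rho^{-k}\,(\mathbf r_{k_0+k},\dots,\mathbf r_{k_0+k+M-1}),$$

and put $\Delta_k=\eta_{k+1}-J\eta_k$. Lemma 2 gives $\eta_0=\zeta+O(R^2)$. The recurrence is invariant under scaling, so Lemma 3 gives $\Delta_k=O(R^2)$ whenever $\|\eta_k\|\le2R$.

Choose a continuous function $\phi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Define

$$\tilde\Delta_k=\Delta_k\prod_{i=0}^k\phi(\|\eta_i\|/R).$$

Then $\tilde\Delta_k=O(R^2)$ for every $\zeta$. This function is also continuous in $\zeta$. If $\eta_0,\dots,\eta_k$ all have norm below $2R$, continuity follows from Lemmas 2 and 3. Otherwise, the first $\eta_i$ with norm at least $2R$ is continuous at the point considered, and its cutoff factor forces $\tilde\Delta_k$ to tend to zero there.

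For large $N$, the continuous map

$$\zeta\mapsto-\Pi_u\big(\eta_0(\zeta)-\zeta\big)-\sum_{i=0}^{N-1}J^{-i-1}\Pi_u\tilde\Delta_i(\zeta)$$

sends the ball of radius $R$ in $X_u$ into itself, because its values are $O(R^2)$. By Brouwer's theorem, it has a fixed point.

For this $\zeta$, set $\tilde\eta_0=\eta_0$ and $\tilde\eta_{k+1}=J\tilde\eta_k+\tilde\Delta_k$. For $0\le k\le N$, we obtain

$$\Pi_u\tilde\eta_k=-\sum_{i=k}^{N-1}J^{k-i-1}\Pi_u\tilde\Delta_i=O(R^2),\qquad \Pi_c\tilde\eta_k=O(N^{n_0}R^2)=O(R/N).$$

Thus, $\|\tilde\eta_k\|\le R$ for large $N$. By induction, all cutoff factors equal one, and $\eta_k=\tilde\eta_k$ for $k\le N$.

Since $\sum_\nu\xi^*_{0\nu}=1$, we conclude that

$$\|\mathbf r_N\|\ge\|\mathbf r_{k_0+N}\|\ge\tfrac12\delta^n\rho^N\ge\tfrac14N^{-2n(n_0+1)}\rho^N\|\mathbf r_0\|.$$

We may therefore take $\gamma=2n(n_0+1)+1$. The remaining assertions follow from $\|A-S\|=O(\delta)$. □

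*Remark 2.* Let $\tau(\varepsilon)$ be the infimum of the numbers $\tau$ for which a bound $\|\mathbf r_k\|\le C\tau^k\|\mathbf r_0\|$ holds, with one constant $C$, for all standard starts and all matrices within distance $\varepsilon$ of $\mathcal S_\Omega$. Theorems 1 and 3 give

$$\tau(\varepsilon)\ge\rho_M\quad\text{for all small }\varepsilon>0,\qquad \lim_{\varepsilon\downarrow0}\tau(\varepsilon)=\rho_M.$$

This is a statement about uniform bounds. The matrix in Theorem 3 depends on $N$, and its slow phase begins after the residual has decreased by a power of $N$.

*Remark 3.* The perturbation in Theorem 3 is necessary in general. Let $p=1$ and $M\ge2$, and let $A$ be symmetric positive definite with condition number at most $\kappa$.The three-term recurrence of the conjugate residual method has the form (2). By induction, a standard start therefore reproduces full GMRES, whose factor is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.[22] When $\Omega$ is a positive interval with endpoint ratio $\kappa$, Theorem 5 below shows that this is strictly less than $\rho_M$. In this case, $\tau(\varepsilon)$ is discontinuous at zero for every $M\ge2$.

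### 3.4 | Other window sizes

Theorem 1 applies to any $m\ge p$, with $M=\lfloor(m+1)/(p+1)\rfloor$. On a positive interval, a second example shows that an incomplete cycle cannot gain much.

**Theorem 4.** *Let $\Omega\subset(0,\infty)$ be an interval, let $m\ge2p+1$, and let $M'$ be an even integer with $M'(p+1)\ge m+1$. There are $A\in\mathcal S_\Omega$ and a warm start for which augmented AAR with $m$ columns satisfies $\|\mathbf r_k\|=\rho_{M'}^k$ for all $k$. In particular, its worst-case asymptotic factor over $\mathcal S_\Omega$ and all warm starts lies in $[\rho_{M+2},\rho_M]$, where $M=\lfloor(m+1)/(p+1)\rfloor$.*

*Proof.* In this proof, $\rho$, $K$, and $\mu_\pm$ refer to $M'$. We construct a sequence that is admissible for $M'$ cycles and obeys a recurrence of the form (2) with only two terms. The search space contains the last two cycles and lies within the affine hull of the last $M'$ cycles, so such a sequence is a run of the method.

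By (5), the matrix

$$Z=\frac{(1+\rho^2)I-(1-\rho^2)K^{-1}}{2\rho}$$

is tridiagonal with off-diagonal entries $1/2$. Its diagonal vanishes, except for the entries $\rho/2$ at both ends. Hence, its eigenvalues can be written as $\cos\varphi_i$. Let $\mu_i$ be the corresponding eigenvalues of $K$, and let $\pi_i$ be the squared central entries of the unit eigenvectors.

A closed walk of length at most $M'$ from the central index cannot use either nonzero diagonal entry. Up to this degree, the central entry of a polynomial in $Z$ is therefore the same as for the doubly infinite tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. Applying this observation to the Chebyshev polynomials gives

$$\sum_i\pi_i=1,\qquad \sum_i\pi_i\cos j\varphi_i=0,\quad 1\le j\le M'. \tag{16}$$

Put $\gamma_j=\sum_i\pi_i\mu_i\cos j\varphi_i$. Then $\gamma_0=1$ and $\gamma_{-1}=\gamma_1$. The identity

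$$\mu_i(1+\rho^2-2\rho\cos\varphi_i)=1-\rho^2 \tag{17}$$

and (16) give $\gamma_1=\rho$ and $(1+\rho^2)\gamma_j=\rho(\gamma_{j-1}+\gamma_{j+1})$ for $1\le j\le M'$. Hence, $\gamma_j=\rho^j$ for $0\le j\le M'$.

Set $y_i=1-(1+\sigma)\mu_-/\mu_i\in[-\sigma,\sigma]$. Since $Q$ is a scaled Chebyshev polynomial, $Q-y_i$ has $p$ roots $\lambda_{il}\in\Omega$, counted with multiplicity. Their reciprocals sum to $-Q'(0)/(1-y_i)$. Thus, the weights

$$w_{il}=\frac{1-y_i}{-Q'(0)\lambda_{il}}$$

are positive and satisfy $\sum_lw_{il}=1$. By Newton's identities, the power sums of these roots of orders $0,\dots,p-1$ do not depend on $i$. Consequently,

$$\sum_lw_{il}\,q(\lambda_{il})=q(0)+\frac{c_q}{\mu_i},\qquad \deg q\le p, \tag{18}$$

where $c_q$ is independent of $i$.

Now define

$$A=\bigoplus_{i,l}\lambda_{il}I_2,\qquad \mathbf r_k=\rho^k\bigoplus_{i,l}\sqrt{\pi_i\mu_iw_{il}}\begin{pmatrix}\cos k\varphi_i\\ \sin k\varphi_i\end{pmatrix}.$$

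Then $\|\mathbf r_k\|=\rho^k$. Equations (16) and (18) give

$$\mathbf r_k^Tq(A)\mathbf r_{k-j}=\rho^{2k-j}q(0)\gamma_j=q(0)\rho^{2k},\qquad 1\le j\le\min(k,M').$$

Finally, (17) gives

$$\mathbf r_k=\Big[(1+\rho^2)I-\frac{1-\rho^2}{(1+\sigma)\mu_-}\big(I-Q(A)\big)\Big]\mathbf r_{k-1}-\rho^2\mathbf r_{k-2},$$

which has the required form. The last assertion follows from Theorem 1 and Lemma 1, since we can choose $M'\le M+2$. □

## 4 | COMPARISON WITH RESTARTED GMRES

Let $\Omega=[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and put

$$\kappa=\frac{\lambda_{\max}}{\lambda_{\min}}>1,\qquad \vartheta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The Chebyshev formula[22] gives $\sigma=2\vartheta^p/(1+\vartheta^{2p})$. Equation (6) becomes

$$\operatorname{cond}K_M(\rho_M)=\Big(\frac{1+\vartheta^p}{1-\vartheta^p}\Big)^2. \tag{19}$$

**Theorem 5.** *For every $p$, $M$, and $\kappa>1$,*

$$\rho_M>\max\Big\{\vartheta^p,\ 1-\frac{2(M+1)p^2}{\kappa}\Big\}.$$

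*For fixed $p$ and $\kappa$, we have $\rho_M\to\vartheta^p$ as $M\to\infty$. For fixed $p$ and $M$, as $\kappa\to\infty$,*

$$-\frac1p\log\rho_M\sim\frac{2m_{\rm eff}}{\kappa},\qquad m_{\rm eff}=p(M+1)\cos^2\frac{\pi}{2M+2}. \tag{20}$$

*Proof.* The matrix $K_M(t)$ is a Toeplitz matrix whose symbol is the Poisson kernel, with range $[(1-t)/(1+t),(1+t)/(1-t)]$. For $0<t<1$, its eigenvalues lie strictly inside this interval, and the extreme ones tend to the endpoints as $M\to\infty$.[23] Together with (19) and the monotonicity of $\operatorname{cond}K_M(t)$, this proves both $\rho_M>\vartheta^p$ and the limit in $M$.

Since $\mu_+\le M+1$ and

$$\chi^{-1/2}=\tanh\big(p\operatorname{artanh}\kappa^{-1/2}\big)\le p\kappa^{-1/2},$$

we also have

$$\frac{1-\rho}{2}<\mu_-=\frac{\mu_+}{\chi}\le\frac{(M+1)p^2}{\kappa}.$$

Finally, let $\kappa\to\infty$. Then $\chi\sim\kappa/p^2$, $\rho\to1$, and $\mu_+\to M+1$. By (5), $(1-\rho^2)K^{-1}$ tends to the Laplacian of a path with $M+1$ vertices, whose largest eigenvalue is $4\cos^2(\pi/(2M+2))$. Therefore,

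$$\chi=\frac{\mu_+}{\mu_-}\sim\frac{2(M+1)}{1-\rho}\cos^2\frac{\pi}{2M+2},$$

which gives (20). □

The left-hand side of (20) is the logarithmic reduction per Richardson sweep. The case $M=1$ shows that the corresponding quantity for GMRES($s$) is asymptotic to $2s/\kappa$. Thus, $m_{\rm eff}$ is the restart length with the same worst-case speed. Table 1 lists its first values.

**TABLE 1** Equivalent restart length as $\kappa\to\infty$

| Stored cycles $M$ | Columns $m$ | $m_{\rm eff}$ | $m_{\rm eff}/(Mp)$ |
|---|---|---|---|
| 1 | $p$ | $p$ | 1 |
| 2 | $2p+1$ | $9p/4$ | 1.125 |
| 3 | $3p+2$ | $(2+\sqrt2)p$ | 1.138 |
| 4 | $4p+3$ | $5(5+\sqrt5)p/8$ | 1.131 |

The ratio in the last column is below $1.12$ for $M=5,6,7$, and it is at most $(M+1)/M\le9/8$ for $M\ge8$. In this limit, a sliding window therefore improves the worst-case speed of GMRES($Mp$) by less than 14%.

For the experimental choice $p=6$ and $M=2$ of Lupo Pasini,[4] the equivalent restart length is $13.5$. The advantage over GMRES(30) observed on several of his test problems thus cannot become a guarantee, in terms of matrix–vector products, for all positive definite matrices.

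## 5 | CONCLUSIONS AND FUTURE DEVELOPMENTS

For windows of whole cycles, Equation (6) gives the worst-case convergence factor of augmented AAR in two settings: symmetric systems with a warm start, and standard starts in the limit of vanishing nonsymmetric perturbations. The period and the spectrum enter only through the minimax value $\sigma$. Both a longer period and a larger window improve the guarantee on positive intervals. Nevertheless, for fixed $p$ and $M$, the asymptotic number of sweeps per digit is proportional to $\kappa$ in these settings, whereas full GMRES needs only $O(\sqrt\kappa)$.

Two questions are left open. For exactly symmetric matrices with a standard start and $p,M\ge2$, we have proved only the upper bound. For windows that cut through a cycle, Theorem 4 locates the factor between two values but does not determine it.
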